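# Minimax Rates for Learning Mixtures of Plackett–Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett–Luce models are a standard description of rankings produced by a population with several types of preferences. Existing estimation guarantees are asymptotic or need the types to be separated or non-degenerate. A basic question has remained open: how many rankings are needed to recover an arbitrary mixture of $k$ types over $m$ items? We answer it up to factors that depend only on $k$ and the range of the utilities. For all $k\ge2$, $m\ge 2k$ and $n\ge1$, the minimax Wasserstein error from $n$ rankings has order
$$(m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)}$$
when utilities are compared in the Euclidean norm. In the maximum norm it has order $\min\{1,(\log m/n)^{1/4}\}+n^{-1/(4k-2)}$. We first show that rankings of $2k$ items control every smooth average of their relative utilities, uniformly as components collide. We then estimate a characteristic function of the mixture at the rate $n^{-1/2}$, independently of $m$, and obtain estimators that run in polynomial time for fixed $k$. Finally, we prove matching lower bounds.

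## 1 Introduction

The Plackett–Luce (PL) model [1, 2] turns a vector of item utilities into a random ranking by repeated softmax choices. One utility vector cannot describe a population that disagrees, so mixtures of PL models are used to find voting blocs [3] and to model heterogeneous preferences in the alignment of language models [4]. In these applications the fitted components are interpreted, so their accuracy matters.

Little is known about this accuracy. Zhao, Piech and Xia [5] showed that mixtures of $k$ components are not identifiable when $m\le 2k-1$. They proved identifiability for $k=2$, $m\ge4$, conjectured it for all $m\ge2k$, and asked how such mixtures can be learned efficiently. Later finite-sample results require non-degenerate or separated components [6, 7]. These conditions exclude similar types, rare types, and models fitted with too many components. This leaves the following question.

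**Question 1.** What is the smallest worst-case error with which a mixture of $k$ PL models over $m$ items can be estimated from $n$ rankings, and can it be attained in polynomial time?

For Gaussian location mixtures, the corresponding question was answered by Doss, Wu, Yang and Zhou [8]. Their method relies on unbiased estimators of the moments of the mixing measure. A ranking does not provide these, even for the square of a comparison probability (Remark 4.2). Question 1 therefore leads to a second one.

**Question 2.** Can smooth averages over the mixing measure still be estimated at the rate $n^{-1/2}$, uniformly over all mixtures and all numbers of items?

We answer both questions. Our contributions are the following.

**1. Smooth averages are estimated at the parametric rate.** On a bounded set of at least $2k$ items, every smooth average is a Lipschitz function of the ranking distribution (Theorem 4.1). We lift this to a characteristic function involving all $m$ items, with no loss in $m$ (Theorem 4.3).

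**2. Polynomial-time estimators are given for arbitrary mixtures.** They need neither separation nor a lower bound on the mixing weights (Theorems 5.1 and 5.2).

**3. Both estimators are minimax optimal jointly in $m$ and $n$.** The bounds match without logarithmic gaps (Theorem 6.1). A small error $\varepsilon$ costs $\Theta(m\varepsilon^{-4}+\varepsilon^{-(4k-2)})$ rankings in the Euclidean norm, and $\Theta(\varepsilon^{-4}\log m+\varepsilon^{-(4k-2)})$ in the maximum norm.

For the design of a study, this means that the cost of many items and the cost of many similar types add rather than multiply.

## 2 Related work

**Mixtures of ranking models.** Besides the results above, [5] proves generic identifiability and gives a consistent estimator for two components. Identifiability from partial orders, generic identifiability, and mixtures of two logit choice models are studied in [9, 10, 11, 12]. See [13] for a recent survey. Oh and Shah [6] use tensor decomposition under non-degeneracy conditions. Nguyen and Zhang [7] analyze a spectral method whose guarantee depends on the gap between components. Mixtures of Mallows models can be learned in polynomial time [14]. Minimax estimation of a single PL model is treated in [15].

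**Rates for finite mixtures.** The exponent $1/(4k-2)$ was found by Heinrich and Kahn [16] for one-parameter families satisfying a strong identifiability condition. Wu and Yang [17] attained it for Gaussian mixtures by a method of moments. The closest work is [8], which obtains $(d/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian centers in a bounded ball of $\mathbb R^d$ when $d\le n$. We follow its plan of finding a subspace and then estimating inside it, and our lower bounds adapt the constructions of [8, 16, 17]. We also use quotient algebras of finite-rank moment functionals [18], complex moments of sparse measures [19], maximum-volume bases as in [20], and first-order bias correction with sample splitting [21].

The new steps are the uniform inequality of Theorem 4.1 and its dimension-free use in Theorem 4.3. To our knowledge, the minimax rate for PL mixtures was not known for any $k\ge2$, even for fixed $m$.

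## 3 Prerequisite

Fix $k\ge2$ and $B>0$, assume $m\ge2k$, and put $s=k^2+4k$. The letters $C,c$ denote positive constants that depend only on $k$ and $B$ and may change between lines. We write $\asymp$ for equality up to such constants, and $|\cdot|$ for the Euclidean norm.

**Rankings.** For an item set $S$ and utilities $u\in\mathbb R^S$, let $w_i=e^{u_i}$. The PL model gives a ranking $\sigma$ the probability
$$P_u(\sigma)=\prod_{t=1}^{|S|}\frac{w_{\sigma_t}}{w_{\sigma_t}+\dots+w_{\sigma_{|S|}}}.$$
Equivalently, $\sigma$ sorts independent exponential variables with rates $w_i$ in increasing order. Hence the ranking induced on a subset is PL with the restricted utilities, and rankings induced on disjoint subsets are independent.

**Mixtures.** Adding a constant to $u$ does not change $P_u$, so we use the parameter set
$$\mathcal U=\Big\{u\in[-B,B]^m:\sum_iu_i=0\Big\}.$$
Let $\mathcal G_k$ be the set of probability measures on $\mathcal U$ with at most $k$ atoms. For a finitely supported, possibly complex, measure $\nu$, put $P_\nu=\int P_u\,d\nu(u)$. Its marginal on rankings of $S$ is $P^S_\nu$. We observe $n$ independent rankings from $P_\mu$, where $\mu\in\mathcal G_k$ is unknown.

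**Definition 3.1.** For $p\in\{2,\infty\}$, let $W_{\ell_p}(\mu,\mu')$ be the minimum of $\mathbb E\|u-u'\|_p$ over couplings of $\mu$ and $\mu'$. Write $W=W_{\ell_2}$. The minimax risk is
$$\mathcal R_p(m,n)=\inf_{\hat\mu}\sup_{\mu\in\mathcal G_k}\mathbb E\,W_{\ell_p}(\hat\mu,\mu).$$

**Remark 3.2.** Polynomial time means polynomial in $m$ and $n$ for fixed $k$ and $B$. We count real arithmetic operations, with elementary functions and symmetric eigendecomposition available.

## 4 What rankings reveal about the mixing measure

This section answers Question 2, first for a few items and then for all of them. All proofs are in the appendices.

### 4.1 Averages over a few items

Let $2k\le|S|\le s$ and $j_0=\min S$. Call a complex function $f$ of $u\in\mathbb R^S$ *regular* if it is a smooth function of the ratios $w_j/w_{j_0}$, $j\ne j_0$. For $u\in[-B,B]^S$, these ratios lie in $\Omega=[e^{-2B},e^{2B}]^{|S|-1}$.

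Let $\|f\|_*$ be the largest modulus on $\Omega$ of a partial derivative of order between $0$ and $2k-1$ in each ratio. Ranking probabilities are regular with norm at most $C$, and $\|fg\|_*\le C\|f\|_*\|g\|_*$.

**Theorem 4.1.** *Let $2k\le|S|\le s$ and let $f$ be regular.*

*(1) Every complex measure $\nu$ on $[-B,B]^S$ with at most $2k$ atoms satisfies*
$$\Big|\int f\,d\nu\Big|\le C\|f\|_*\|P_\nu\|_1 .$$

*(2) Given at most $2k$ points of $[-B,B]^S$, there is a function $g$ on rankings of $S$ such that $\|g\|_\infty\le C\|f\|_*$ and $\mathbb E_ug=f(u)$ at each of these points.*

The constant does not deteriorate when atoms approach each other. This is what removes separation assumptions from all later results.

**Remark 4.2.** The function $g$ must be allowed to depend on the points. For example, $w_i^2/(w_i+w_j)^2$ has a double pole along $w_i+w_j=0$, whereas each ranking probability has at most a simple pole there. So this function has no unbiased estimator valid for all $u$.

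### 4.2 Averages over all items

A *view* is a nonempty set $F$ of ordered pairs of distinct items, together with a partition of $[m]$ into *blocks*. Each block has between $2k$ and $s$ items, and each pair of $F$ lies within a block. In particular $|F|\le sm$. For $(i,j)\in F$, define
$$Y_{ij}=\mathbf 1\{i\text{ is ranked before }j\},\qquad x_{ij}(u)=\mathbb E_uY_{ij}=\frac{w_i}{w_i+w_j}.$$

**Theorem 4.3.** *Fix a view and $v\in\mathbb R^F$ with $|v|\le1$. There is a polynomial-time estimator $\hat\varphi(v)$ such that, for every $\mu\in\mathcal G_k$,*
$$\mathbb E\Big|\hat\varphi(v)-\int e^{\mathrm i\langle v,x(u)\rangle}d\mu(u)\Big|\le\frac C{\sqrt n}.$$

The statistic $e^{\mathrm i\langle v,Y\rangle}$ is biased. However, the bias from a block is quadratic in the part of $v$ on that block. The corrections supplied by Theorem 4.1 therefore have bounded total size, however many blocks there are. The same observation gives an inverse inequality.

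**Proposition 4.4.** *For $\mu,\mu'\in\mathcal G_k$ and $\delta=\|P_\mu-P_{\mu'}\|_1$,*
$$W(\mu,\mu')\le C\big(\delta^{1/(2k-1)}+\sqrt m\,\delta\big).$$

Since $B$ is arbitrary, the special case $\delta=0$ is the identifiability statement conjectured in [5].

## 5 Estimation of arbitrary mixtures

### 5.1 Euclidean loss

**Theorem 5.1.** *There is a polynomial-time estimator $\hat\mu\in\mathcal G_k$ such that, for every $\mu\in\mathcal G_k$,*
$$\mathbb E\,W(\hat\mu,\mu)\le C\Big((m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)}\Big).$$

The estimator uses a bounded number of views. In each view it finds a subspace of dimension at most $k$, and fits the projected mixture to its estimated characteristic function. It then merges the views by convex programming.

The subspace step is needed for the sharp bound. Inserting a density error of $\sqrt{m/n}$ into Proposition 4.4 would give the term $(m/n)^{1/(4k-2)}$.

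### 5.2 Entrywise loss

**Theorem 5.2.** *There is a polynomial-time estimator $\hat\mu\in\mathcal G_k$ such that, for every $\mu\in\mathcal G_k$,*
$$\mathbb E\,W_{\ell_\infty}(\hat\mu,\mu)\le C\Big(\min\{1,(\log m/n)^{1/4}\}+n^{-1/(4k-2)}\Big).$$

Here the subspace is replaced by $k$ selected items, whose relative utilities predict those of all other items linearly.

## 6 The rates cannot be improved

**Theorem 6.1.** *For all $m\ge2k$ and $n\ge1$,*
$$\mathcal R_2(m,n)\asymp (m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)},$$
$$\mathcal R_\infty(m,n)\asymp \min\{1,(\log m/n)^{1/4}\}+n^{-1/(4k-2)}.$$

The three Euclidean terms have different sources. The first is the cost of estimating one utility vector. The second is the cost of finding the direction in which two similar types differ. The third is the cost of resolving $k$ similar types along a known direction. In particular, **the number of items does not affect the Euclidean rate as long as $m\le n^{(2k-3)/(2k-1)}$.**

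**Remark 6.2.** The condition $m\ge2k$ is necessary. For $2\le m<2k$, the indistinguishable mixtures constructed in [5, Theorem 1] can be placed arbitrarily close to $u=0$. The risk then does not tend to zero.

## 7 Conclusion

We determined the minimax rates for estimating a mixture of $k$ PL models, in the Euclidean and maximum norms, for every number of items at which consistent estimation is possible. Polynomial-time estimators attain both rates. The main tool is that statistics which are unbiased at only $2k$ points can be chosen uniformly bounded.

**Limitation and Future Work.** The constants in $k$ and $B$ come from a compactness argument and are not explicit. The degree of the running time grows quickly with $k$, so the estimators are not intended for direct practical use. The optimal dependence on $m$ when each respondent ranks only a few items remains open.

## References

[1] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

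[2] R. L. Plackett. The analysis of permutations. *Applied Statistics*, 1975.

[3] I. C. Gormley and T. B. Murphy. Exploring voting blocs within the Irish electorate. *JASA*, 2008.

[4] D. Li, Z. Zhang, L. Wang and H. R. Zhang. MoPLEx: Estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200.

[5] Z. Zhao, P. Piech and L. Xia. Learning mixtures of Plackett-Luce models. *ICML*, 2016.

[6] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

[7] D. Nguyen and A. Y. Zhang. Efficient and accurate learning of mixtures of Plackett-Luce models. arXiv:2302.05343.

[8] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

[9] Z. Zhao and L. Xia. Learning mixtures of Plackett-Luce models from structured partial orders. *NeurIPS*, 2019.

[10] X. Zhang, X. Zhang, P.-L. Loh and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132.

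[11] F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[12] W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204.

[13] S. Fang, R. Han, Y. Luo and Y. Xu. Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.

[14] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.

[15] B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. *NeurIPS*, 2014.

[16] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

[17] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[18] M. Laurent. Sums of squares, moment matrices and optimization over polynomials. In *Emerging Applications of Algebraic Geometry*, 2009.

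[19] Z. Fan and J. Li. Efficient algorithms for sparse moment problems without separation. *COLT*, 2023.

[20] J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 2008.

[21] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[22] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

[24] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Preliminary results

The first lemma bounds smooth averages by finitely many moments.

**Lemma A.1.** *Let $\Omega\subset\mathbb R^d$ be the box of Section 4.1, and let $\nu$ be a complex measure on $\Omega$ with at most $2k$ atoms. Put*
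$$M(\nu)=\max_{a\in\{0,\dots,2k-1\}^d}\Big|\int w^a\,d\nu\Big|.$$
*Then $|\int f\,d\nu|\le C\|f\|_*M(\nu)$ for every smooth $f$.*

*Proof.* Each coordinate takes at most $2k$ values on the atoms. Apply Newton interpolation at these values, one coordinate at a time. This gives a polynomial of degree at most $2k-1$ in each variable that equals $f$ on the atoms.

Its Newton coefficients are iterated divided differences. By the Hermite–Genocchi formula, these are averages of $\partial^af/a!$ over points of $\Omega$. Since the nodes are bounded, the monomial coefficients are at most $C\|f\|_*$. Integrating the polynomial proves the claim. ∎

The second lemma passes from characteristic functions to transport distance.

**Lemma A.2.** *Let $V$ be a Euclidean space with $1\le\dim V\le2k$, and let $D\ge1$. There is an explicit multiset $\mathcal T$ of at most $(CD)^{2k}$ vectors in the unit ball of $V$ with the following property. Let $\pi,\pi'$ be probability measures on $V$ with at most $k$ atoms each, all of norm at most $D$. Let $\eta$ be the average of $|\varphi(v)|$ over $\mathcal T$, where $\varphi(v)=\int e^{\mathrm i\langle v,y\rangle}d(\pi-\pi')(y)$. Then*
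$$W(\pi,\pi')\le C\big(\eta^{1/(2k-1)}+D\eta\big).$$

*Proof.* Put $\beta=(2k)^{-2}$ and $G=\lceil24k^2D\rceil$. In an orthonormal basis, let $\tau$ range over the vectors with all coordinates in $\{\beta/G,2\beta/G,\dots,\beta\}$. Let $\mathcal T$ consist of all $j\tau$ with $1\le j\le2k-1$. Write $\nu=\pi-\pi'$, and call the points of the two supports atoms.

**Part One: Map the atoms to the circle.** Let $z\ne0$ be a difference of two atoms, and let $z_l$ be its coordinate of largest modulus. Put $\Lambda=\beta|z_l|\le D$ and $\epsilon=1/(48k^2)$.

Choose $\tau$ uniformly. Given its other coordinates, $\langle\tau,z\rangle$ is uniform on an arithmetic progression with $G$ terms and step $\Lambda/G$. The set of numbers within $\epsilon\min\{1,\Lambda\}$ of $2\pi\mathbb Z$ meets the range of this progression in at most $\Lambda+2$ intervals. So the probability of this set is at most
$$(\Lambda+2)\Big(\frac{2\epsilon\min\{1,\Lambda\}}{\Lambda}+\frac1G\Big)\le6\epsilon+\frac{3D}G\le\frac1{4k^2}.$$

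There are fewer than $2k^2$ pairs of atoms. Hence, for at least half of the vectors $\tau$, the map $\zeta(y)=e^{\mathrm i\langle\tau,y\rangle}$ satisfies
$$|\zeta(y)-\zeta(y')|\ge c\min\{1,|y-y'|\}$$
for all atoms $y,y'$. Among these vectors, fix one with $\sum_{j=1}^{2k-1}|\varphi(j\tau)|\le4k\eta$.

**Part Two: Bound the mass across a gap.** Split the atoms into nonempty sets $A,A'$ at distance $g$, and put $\gamma=c\min\{1,g\}$. We construct a polynomial equal to $1$ on $\zeta(A)$ and to $0$ on $\zeta(A')$ by Neville's recursion.

Set $p_{A,\emptyset}=1$ and $p_{\emptyset,A'}=0$. When both sets are nonempty, pick $y\in A$ and $y'\in A'$, and set
$$p_{A,A'}=\lambda\,p_{A,A'\setminus\{y'\}}+(1-\lambda)\,p_{A\setminus\{y\},A'},\qquad\lambda(t)=\frac{t-\zeta(y')}{\zeta(y)-\zeta(y')}.$$
By induction, $p_{A,A'}$ has the required values and degree at most $|A|+|A'|-1\le2k-1$. The moduli of its coefficients sum to at most $(4/\gamma)^{2k-1}$. Since $\varphi(0)=0$,
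$$|\nu(A)|=\Big|\int p_{A,A'}(\zeta(y))\,d\nu(y)\Big|\le C\eta\min\{1,g\}^{-(2k-1)}.$$

**Part Three: Transport along a tree.** Take a minimum spanning tree of the atoms. Deleting an edge $e$ of length $g_e$ leaves two sets $A_e,A_e'$ at distance exactly $g_e$. Moving mass along the tree gives
$$W(\pi,\pi')\le\sum_eg_e|\nu(A_e)|.$$
If $g_e\ge1$, the summand is at most $CD\eta$. If $g_e<1$, use $|\nu(A_e)|\le|\nu(A_e)|^{1/(2k-1)}$, which holds because $|\nu(A_e)|\le1$. The summand is then at most $C\eta^{1/(2k-1)}$. ∎

The third lemma shows that a bounded number of views suffices. For a view $F$, let $\Delta_Fu=(u_i-u_j)_{(i,j)\in F}$. We write $f_\#\mu$ for the image of $\mu$ under a map $f$.

**Lemma A.3.** *There is a family $\mathcal F$ of at most $C$ views, constructible in polynomial time, such that all $\mu,\mu'\in\mathcal G_k$ satisfy*
$$W(\mu,\mu')\le C\max_{F\in\mathcal F}W(\Delta_{F\#}\mu,\Delta_{F\#}\mu').$$

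*Proof.* We use the existence of explicit expanders of every size [22]. For absolute constants $d_0,\gamma_0>0$ and every $m$, one can construct in polynomial time a graph $([m],E)$ of maximum degree at most $d_0$ such that
$$\sum_{(i,j)\in E}(z_i-z_j)^2\ge\gamma_0|z|^2\quad\text{whenever }\sum_iz_i=0.$$
Orient the edges arbitrarily. Color them greedily so that two edges get different colors whenever they lie in a connected subgraph with at most $k^2+1$ edges. Each edge conflicts with at most $C$ others, so $C$ colors suffice.

Let $F$ be a nonempty union of at most $k^2$ color classes. A connected subgraph of $F$ with $k^2+1$ edges would repeat a color. So every component of $([m],F)$ has at most $k^2+1$ vertices. Add components to a block until it has at least $2k$ items, then start a new block, and add any final remainder to the last complete block. All blocks have between $2k$ and $s$ items. Let $\mathcal F$ consist of these views.

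For an atom $u$ of $\mu$ and an atom $u'$ of $\mu'$, some color class contributes at least $c|u-u'|^2$ to the displayed sum with $z=u-u'$. There are at most $k^2$ such pairs. Thus one $F\in\mathcal F$ satisfies $|\Delta_F(u-u')|\ge c|u-u'|$ for all of them. Lifting an optimal coupling of the two image measures proves the lemma. ∎

We will pass from $x(u)$ to $\Delta_Fu$ by the following map $\psi$. It clips each coordinate to $[(1+e^{2B})^{-1},(1+e^{-2B})^{-1}]$ and then applies $t\mapsto\log(t/(1-t))$. This map is $C$-Lipschitz, and $\psi(x(u))=\Delta_Fu$ on $\mathcal U$.

## B Proofs of results in Section 4

### B.1 An algebraic lemma

Let the items be $J\cup\{0\}$, with $w_0=1$, and write $w(I)=\sum_{i\in I}w_i$. Let $R_J$ be the complex algebra of rational functions generated by the $w_j$ and by all $1/w(I)$ with $\emptyset\ne I\subseteq J\cup\{0\}$. It contains the probability $p_\sigma$ of each ranking $\sigma$.

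The *rank* of a linear functional $L$ on $R_J$ is the rank of the bilinear form $(f,g)\mapsto L(fg)$. It equals the dimension of the algebra
$$A=R_J\big/\{f:L(fg)=0\text{ for all }g\}.$$
The functional $L$ factors through $A$.

**Lemma B.1.** *If $L$ has rank at most $|J|+1$ and $L(p_\sigma)=0$ for every $\sigma$, then $L=0$.*

*Proof.* We use induction on $|J|$. Since $\sum_\sigma p_\sigma=1$, we have $L(1)=0$, which settles $J=\emptyset$.

Let $J\ne\emptyset$, and suppose $L\ne0$, so that $A\ne0$. For $j\in J\cup\{0\}$, let $\theta_j=w_j/w(J\cup\{0\})$. This is the probability that $j$ comes first, so $L(\theta_j)=0$.

**Step one: Remove an item.** For $j\in J$, let $c_j$ be an eigenvalue of multiplication by $\theta_j$ on $A$. Both $\theta_j$ and $1-\theta_j$ are invertible in $R_J$, so $c_j\notin\{0,1\}$. Define a functional on $R_{J\setminus\{j\}}$ by
$$L_j(g)=L\big((\theta_j-c_j)g\big).$$
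Its rank is at most $\dim\big((\theta_j-c_j)A\big)\le\dim A-1\le|J|$.

Let $\tau$ be a ranking of the items other than $j$. Then $p_\tau$ is a sum of full ranking probabilities. Also $\theta_jp_\tau$ is the probability of the ranking that puts $j$ first and continues with $\tau$. Thus $L_j(p_\tau)=0$. By induction, $L_j=0$.

**Step two: The elements $1$ and $w_j$, $j\in J$, are linearly independent in $A$.** Call $j$ *redundant* if, in $A$, the element $w_j$ is a linear combination of $1$ and the other $w_i$. Since $1\ne0$ in $A$, it suffices to show that no $j$ is redundant.

Suppose $j$ is redundant. The image of $R_{J\setminus\{j\}}$ in $A$ then contains every $w_i$. In a finite-dimensional algebra, the inverse of an invertible element is a polynomial in that element. So this image is all of $A$. The identity $L_j=0$ now says that $\theta_j=c_j$ in $A$, that is,
$$(1-c_j)w_j=c_j\Big(1+\sum_{i\in J\setminus\{j\}}w_i\Big).$$

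Every coefficient in this relation is nonzero. Hence every $i\in J$ is redundant, and the same argument shows that every $\theta_i$, $i\in J$, is a scalar in $A$. Then $\theta_0=1-\sum_{i\in J}\theta_i$ and $w_i=\theta_i/\theta_0$ are scalars too. So $A=\mathbb C$, and $L(1)=0$ gives $L=0$, a contradiction.

**Step three: Conclude.** Since $\dim A\le|J|+1$, the elements of step two form a basis of $A$. Multiplying by the invertible element $\theta_0$ shows that the $\theta_j$, $j\in J\cup\{0\}$, also form a basis. The functional $L$ vanishes on this basis, again a contradiction. ∎

### B.2 Proof of Theorem 4.1

Relabel $j_0$ as $0$, and regard $\nu$ as a measure on $\Omega$. By Lemma A.1, part (1) follows once we show $M(\nu)\le C\|P_\nu\|_1$. There are finitely many possible sizes of $S$, so we fix one.

If no such constant exists, there are measures $\nu_t$ with at most $2k$ atoms such that $M(\nu_t)=1$ and $\|P_{\nu_t}\|_1\to0$. By Lemma A.1, the sequence $\int f\,d\nu_t$ is bounded for each $f\in R_J$. The space $R_J$ has a countable basis. Along a diagonal subsequence, these integrals therefore converge to a linear functional $L(f)$.

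All minors of order $2k+1$ of the form $\int fg\,d\nu_t$ vanish, and this passes to the limit. So $L$ has rank at most $2k\le|J|+1$. It vanishes on every $p_\sigma$. It is nonzero on one of the finitely many monomials defining $M$. This contradicts Lemma B.1.

For part (2), consider the measures $\nu$ supported on the given points. By part (1), the map $P_\nu\mapsto\int f\,d\nu$ is a well-defined linear functional on a subspace of $\ell_1$, with norm at most $C\|f\|_*$. A Hahn–Banach extension is represented by the required $g\in\ell_\infty$. ∎

Such a $g$ is computed by minimizing the maximum norms of its real and imaginary parts. These are two linear programs of bounded size.

### B.3 Local fits and block statistics

**Local fits.** For $2k\le|S|\le s$, let $\hat P^S$ be the empirical law of the induced rankings. The *local fit* $\tilde\mu_S$ minimizes $\|P_{\mu'}-\hat P^S\|_1$ over probability measures $\mu'$ on $[-B,B]^S$ with at most $k$ atoms, whose weights and coordinates are multiples of $1/n$. It is found by enumerating $n^C$ candidates. Rounding the restriction of $\mu$ to this grid gives
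$$\eta_S:=\|P^S_\mu-P_{\tilde\mu_S}\|_1\le2\|\hat P^S-P^S_\mu\|_1+C/n,\qquad\mathbb E\,\eta_S^2\le C/n.\tag{1}$$

Below we split the sample into a bounded number of parts, which affects only constants. For bounded $n$, all the claimed upper bounds hold for a constant estimator.

**Block statistics.** Fix a view and $|v|\le1$. Let $v_b,Y_b,x_b$ be the coordinates belonging to block $b$, and let $\sigma_b$ be the ranking induced on that block. Put
$$e_b(u)=e^{\mathrm i\langle v_b,x_b(u)\rangle},\qquad f_b(u)=e_b(u)-\mathbb E_ue^{\mathrm i\langle v_b,Y_b\rangle}.$$
The function $f_b$ is jointly smooth in $v_b$ and the weight ratios. For every $u$, both $f_b$ and its gradient in $v_b$ vanish at $v_b=0$. The same is therefore true of its derivatives in the ratios. Up to relabeling there are finitely many kinds of blocks, so Taylor's theorem gives $\|f_b\|_*\le C|v_b|^2$.

Given at most $2k$ points, take the function $g_b$ that Theorem 4.1(2) provides for $f_b$. Define
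$$h_b=e^{\mathrm i\langle v_b,Y_b\rangle}+g_b,\qquad a_b(u)=\mathbb E_uh_b,\qquad\beta_b=e_b-a_b=f_b-\mathbb E_ug_b.$$
Then $\beta_b$ vanishes at the given points, and
$$\|\beta_b\|_*\le C|v_b|^2,\qquad H:=\prod_b\max\{1,\|h_b\|_\infty\}\le\prod_b(1+C|v_b|^2)\le C.\tag{2}$$

### B.4 Proof of Theorem 4.3

Use the first half of the sample to compute the local fit $\tilde\mu_b$ of each block. Construct $h_b$ with the atoms of $\tilde\mu_b$ as the given points. With $G_b=\prod_{b'\ne b}a_{b'}$, write
$$e^{\mathrm i\langle v,x(u)\rangle}=\prod_b(a_b+\beta_b)=\prod_ba_b+\sum_b\beta_bG_b+\mathrm{Rem}.$$
We estimate the integrals of the first two terms and bound the third.

**Part One: The product.** Condition on the first half. Given $u$, the blocks are independent, so
$$\int\prod_ba_b\,d\mu=\mathbb E\prod_bh_b(\sigma_b).$$
Let $\hat a$ be the corresponding average over the second half. By (2), its expected error is at most $C/\sqrt n$.

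**Part Two: The linear terms.** The complex measure $G_b\mu$ has at most $k$ atoms, with weights of modulus at most $H$. For a ranking $\tau$ of block $b$, independence gives
$$q_b(\tau):=\int P_u(\sigma_b=\tau)\,G_b(u)\,d\mu(u)=\mathbb E\Big[\mathbf 1\{\sigma_b=\tau\}\prod_{b'\ne b}h_{b'}(\sigma_{b'})\Big].$$
Let $\hat q_b$ be the empirical version from the second half. Then $\mathbb E\|\hat q_b-q_b\|_1\le C/\sqrt n$.

Choose $\nu_b$ to minimize $\|P_\nu-\hat q_b\|_1$ over complex measures on $[-B,B]^b$ with at most $k$ atoms and weights of modulus at most $H$, using a grid of mesh $1/n$. As in (1),
$$\|P_{\nu_b}-q_b\|_1\le2\|\hat q_b-q_b\|_1+C/n.$$
The difference between $\nu_b$ and the image of $G_b\mu$ on the block has at most $2k$ atoms. Theorem 4.1(1) and (2) therefore give
$$\mathbb E\Big|\int\beta_b\,d\nu_b-\int\beta_bG_b\,d\mu\Big|\le\frac{C|v_b|^2}{\sqrt n}.$$
The sum of these errors over all blocks is at most $C/\sqrt n$.

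**Part Three: The remainder.** Let $t(u)=\sum_b|\beta_b(u)|$, which is at most $C$. Each term of the remainder contains at least two factors $\beta_b$, so
$$|\mathrm{Rem}|\le H(e^t-1-t)\le Ct^2.$$

The function $|\beta_b|^2$ is regular, has norm at most $C|v_b|^4$, and vanishes on the atoms of $\tilde\mu_b$. By Theorem 4.1(1) and (1),
$$\mathbb E\int|\beta_b|^2d\mu\le C|v_b|^4\,\mathbb E\,\eta_b\le C|v_b|^4n^{-1/2}.$$
Minkowski's inequality yields
$$\mathbb E\int t^2d\mu\le\Big(\sum_bC|v_b|^2n^{-1/4}\Big)^2\le\frac C{\sqrt n}.$$

Thus $\hat\varphi(v)=\hat a+\sum_b\int\beta_b\,d\nu_b$ has the stated error. Computing it takes at most $Cm$ searches over $n^C$ candidates, together with sample averages. ∎

### B.5 Proof of Proposition 4.4

Fix a view and $|v|\le1$. Construct the $h_b$ with the atoms of both $\mu$ and $\mu'$ as the given points. At each of these atoms, $\mathbb E_u\prod_bh_b=e^{\mathrm i\langle v,x(u)\rangle}$. By (2), the characteristic functions of $x_\#\mu$ and $x_\#\mu'$ differ by at most $C\delta$ on the unit ball.

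Apply Lemma A.2 in the span of their atoms, with $D=\sqrt{|F|}\le C\sqrt m$. Then apply the Lipschitz map $\psi$ and Lemma A.3. ∎

## C Proofs of results in Section 5

### C.1 Proof of Theorem 5.1

Write $\varepsilon_*=(m/n)^{1/2}+(m/n)^{1/4}+n^{-1/(4k-2)}$ and $\mu=\sum_r\alpha_r\delta_{u^r}$. Parts One and Two concern a fixed view $F\in\mathcal F$.

We use the following covariance bound [23, Theorem 5.39 and Remark 5.40]. Let $Z_1,\dots,Z_n$ be independent copies of $Z\in\mathbb R^q$, and suppose $\mathbb Ee^{t\langle a,Z\rangle}\le e^{K^2t^2/2}$ for all real $t$ and unit vectors $a$. Then
$$\mathbb E\Big\|\frac1n\sum_lZ_lZ_l^\top-\mathbb EZZ^\top\Big\|_{\rm op}\le C_K\Big(\sqrt{q/n}+q/n\Big).\tag{3}$$

**Part One: Find a subspace.** This part uses the first half of the sample, whose size we again call $n$. Let $Y^l$ be the comparison vector of observation $l$, and let $r(l)$ be its unobserved component. Put $Z_l=Y^l-x(u^{r(l)})$.

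Given the component, $\langle a,Z_l\rangle$ is a sum of independent centered block terms, each of modulus at most $s|a_b|$. By Hoeffding's lemma, (3) applies with $K=s$.

The matrix $\Sigma=\mathbb EZ_lZ_l^\top$ is block diagonal, with blocks $\int\mathrm{Cov}_u(Y_b)\,d\mu$. Define $\hat\Sigma$ by replacing $\mu$ with the local fit in each block. Theorem 4.1 and (1) give $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm Frob}^2\le Cm/n$.

Let $V$ be the span of the top $k$ eigenvectors of
$$\hat A=\frac1n\sum_lY^l(Y^l)^\top-\hat\Sigma.$$
If $|F|\le k$, take $V=\mathbb R^F$. Then (4) below is trivial, so assume $|F|>k$.

Let $\hat\alpha_r$ be the empirical frequency of component $r$. Let $\bar Y_r$ and $\bar Z_r$ be the averages over its observations. Terms with $\hat\alpha_r=0$ are omitted from sums weighted by $\hat\alpha_r$. The matrix $A=\sum_r\hat\alpha_r\bar Y_r\bar Y_r^\top$ is positive semidefinite of rank at most $k$, and
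$$\hat A-A=\Big(\frac1n\sum_lZ_lZ_l^\top-\Sigma\Big)+(\Sigma-\hat\Sigma)-\sum_r\hat\alpha_r\bar Z_r\bar Z_r^\top.$$
Conditioning on the components gives $\mathbb E\sum_r\hat\alpha_r|\bar Z_r|^2\le k|F|/n$. Hence $\xi=\|\hat A-A\|_{\rm op}$ satisfies
$$\mathbb E\,\xi\le C\big(\sqrt{m/n}+m/n\big).$$

By Weyl's inequality, the $(k+1)$-st largest eigenvalue of $\hat A$ is at most $\xi$. So $a^\top Aa\le2\xi$ for every unit vector $a\perp V$. This implies $\hat\alpha_r\,\mathrm{dist}(\bar Y_r,V)^2\le2\xi$ for each $r$. Since $|x(u)|\le\sqrt{|F|}$,
$$\int\mathrm{dist}(x(u),V)\,d\mu\le\sqrt{2k\xi}+\sum_r\hat\alpha_r|\bar Z_r|+\sqrt{|F|}\sum_r|\alpha_r-\hat\alpha_r|.$$
Let $\pi$ be the orthogonal projection of $x_\#\mu$ onto $V$. Taking expectations gives
$$\mathbb E\,W(x_\#\mu,\pi)\le C\big((m/n)^{1/4}+(m/n)^{1/2}\big).\tag{4}$$

**Part Two: Estimate inside the subspace.** Condition on $V$, and take $\mathcal T$ from Lemma A.2 with $D=\sqrt{|F|}$. For $v\in V$, the characteristic functions of $\pi$ and $x_\#\mu$ agree. Using the second half of the sample, compute $\hat\varphi(v)$ from Theorem 4.3 for every $v\in\mathcal T$.

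Consider probability measures with at most $k$ atoms in the ball of radius $D$ in $V$, whose weights and orthonormal coordinates are multiples of $1/n$. There are $(Dn)^C$ of them. Let $\hat\pi$ be one whose characteristic function is closest to $\hat\varphi$ in mean absolute error over $\mathcal T$.

Rounding $\pi$ to this grid changes its characteristic function by at most $C/n$ on the unit ball. So the quantity $\eta$ of Lemma A.2 for the pair $\pi,\hat\pi$ has $\mathbb E\,\eta\le C/\sqrt n$. That lemma and Jensen's inequality give
$$\mathbb E\,W(\pi,\hat\pi)\le C\big(n^{-1/(4k-2)}+\sqrt{m/n}\big).$$
Set $\hat\rho_F=\psi_\#\hat\pi$. Together with (4), we obtain
$$\mathbb E\,W(\Delta_{F\#}\mu,\hat\rho_F)\le C\varepsilon_*.\tag{5}$$

**Part Three: Merge the views.** Put
$$J(\mu')=\sum_{F\in\mathcal F}W(\Delta_{F\#}\mu',\hat\rho_F).$$
Let $\hat\mu$ minimize $J$, up to an additive $1/n$, over the members of $\mathcal G_k$ whose weights are multiples of $1/n$. Rounding the weights of $\mu$ shows that $J(\hat\mu)\le J(\mu)+C\sqrt m/n$. By Lemma A.3 and the triangle inequality,
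$$W(\mu,\hat\mu)\le C\big(J(\mu)+J(\hat\mu)\big).$$
The risk bound now follows from (5).

It remains to compute $\hat\mu$. When both marginals have weights that are multiples of $1/n$, some optimal coupling has entries that are multiples of $1/n$. There are at most $C$ views, so we can enumerate the weights and all the couplings in $n^C$ steps. For each choice, the transport cost is a sum of Euclidean norms of affine functions of the $k$ atoms. Minimizing it over $\mathcal U^k$ is a convex program, solvable to accuracy $1/n$ in polynomial time. ∎

### C.2 Proof of Theorem 5.2

Let $y_i(u)=u_i-u_m$ for $i<m$. For $u,u'\in\mathcal U$ we have $\|u-u'\|_\infty\le2\|y(u)-y(u')\|_\infty$.

**Part One: Select $k$ items.** For each $i,j<m$, fix a set of $2k$ items containing $i$, $j$ and $m$. Estimate $\int y_iy_j\,d\mu$ by integrating against the local fit on this set, computed from the first half of the sample. Let $\xi$ be the largest of these errors. Theorem 4.1, inequality (1), Hoeffding's inequality and a union bound give
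$$\mathbb E\,\xi\le C\sqrt{\log m/n}.$$

For $I\subseteq[m-1]$ with $|I|=k$ and $\lambda\in[-1,1]^I$, define
$$q_i(I,\lambda)=\int\Big(y_i-\sum_{j\in I}\lambda_jy_j\Big)^2d\mu.$$
Let $\hat q_i$ be obtained by inserting the estimated second moments, so that $|\hat q_i-q_i|\le C\xi$. Choose $I$ and vectors $\lambda^i$ on a grid of mesh $1/n$ to minimize $\max_i\hat q_i(I,\lambda^i)$. For each $I$, the $\lambda^i$ are optimized separately, so this takes polynomial time.

Among the vectors $(y_i(u^r))_{r\le k}\in\mathbb R^k$, take a basis of their span with maximum volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. After padding the basis indices to a set of size $k$, we obtain a choice for which all $q_i$ vanish.

The computed choice therefore satisfies $\max_iq_i\le C(\xi+1/n)$. Let $\Lambda$ be the matrix with rows $\lambda^i$. For every $r$,
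$$\alpha_r\|y(u^r)-\Lambda y_I(u^r)\|_\infty^2\le C(\xi+1/n).$$
Consequently,
$$\mathbb E\int\|y-\Lambda y_I\|_\infty\,d\mu\le C(\log m/n)^{1/4}.\tag{6}$$

**Part Two: Fit the selected items.** Take a set $S\supseteq I\cup\{m\}$ of $2k$ items, and compute $\tilde\mu_S$ from the second half. Apply Theorem 4.1 to $e^{\mathrm i\langle v,y_I\rangle}$ for $|v|\le1$, and then Lemma A.2 with $D=C$. With (1), this gives
$$\mathbb E\,W(y_{I\#}\mu,y_{I\#}\tilde\mu_S)\le Cn^{-1/(4k-2)}.\tag{7}$$

Replace each atom $\tilde u$ of $\tilde\mu_S$ by a point $\hat u\in\mathcal U$ that minimizes $\|y(\hat u)-\Lambda y_I(\tilde u)\|_\infty$ up to $1/n$. This is a linear program. Call the resulting measure $\hat\mu$. For every $u\in\mathcal U$,
$$\|y(\hat u)-y(u)\|_\infty\le2\|y(u)-\Lambda y_I(u)\|_\infty+2k\,|y_I(u)-y_I(\tilde u)|+1/n.$$
Integrate this against a coupling that attains the distance in (7), and use (6). The loss is also always at most $2B$, which gives the minimum with $1$. ∎

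## D Proofs of results in Section 6

The upper bounds in Theorem 6.1 are Theorems 5.1 and 5.2. For the lower bounds we use three standard facts [24, Chapter 2].

- **Le Cam.** If two parameters are at distance at least $\rho$ and their laws satisfy $n\,\mathrm{KL}\le1/2$, the risk is at least $\rho/8$.
- **Fano.** Suppose $N\ge4$ parameters are pairwise at distance at least $\rho$, and their laws satisfy $n\,\mathrm{KL}(P_j\|Q)\le\frac14\log N$ for a common $Q$. Then the risk is at least $\rho/8$.
- **Varshamov–Gilbert.** For $d\ge8$, there are at least $2^{d/8}$ vectors in $\{0,1\}^d$ with pairwise Hamming distance at least $d/8$.

Put $d=\lfloor m/2\rfloor$ and $a_0=\min\{1,B\}/4$. Consider vectors $a\in[-a_0,a_0]^m$ supported on the first $d$ coordinates. Let $u(a)\in\mathcal U$ be the centered version of $(\log(1+a_i))_i$. At least half of the coordinates of $a$ are zero, so
$$\|u(a)-u(a')\|_p\ge c\|a-a'\|_p,\qquad p\in\{2,\infty\}.$$

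Let $Q_a$ be the law of independent exponential variables with rates $1+a_i$. Sorting them produces $P_{u(a)}$. By data processing, it suffices to bound divergences between mixtures of the $Q_a$. We also use $\mathrm{KL}\le\chi^2$.

**Part One: The term $n^{-1/(4k-2)}$.** For $0\le j\le2k-1$, give the point $a=j\epsilon e_1$ the weight $2^{2-2k}\binom{2k-1}j$. The even indices form one probability measure with $k$ atoms, and the odd indices form another. Their supports are at distance at least $c\epsilon$ in both norms.

Only the first exponential variable has different laws under the two mixtures. Up to sign, the difference of its densities is $2^{2-2k}$ times a finite difference, of order $2k-1$ and step $\epsilon$, of the function $t\mapsto(1+t)e^{-(1+t)z}$. Its modulus is thus at most $C\epsilon^{2k-1}(1+z)^{2k-1}e^{-z}$.

The even mixture has density at least $2^{2-2k}e^{-z}$. Hence $\chi^2\le C\epsilon^{4k-2}$. Le Cam's bound with $\epsilon=cn^{-1/(4k-2)}$ gives this term in both norms.

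When $m<32$, this term dominates the others up to a constant. From now on assume $m\ge32$.

**Part Two: The term $(m/n)^{1/2}$.** Use single components $a=t\omega$, where $\omega$ ranges over a Varshamov–Gilbert set and $t=c/\sqrt n$. They are pairwise at Euclidean distance at least $c\sqrt{m/n}$. Moreover,
$$\mathrm{KL}(Q_a\|Q_0)=\sum_i\Big(\log(1+a_i)-\frac{a_i}{1+a_i}\Big)\le2|a|^2\le2t^2d.$$
Fano's bound applies when the constant in $t$ is small enough.

**Part Three: The fourth-root terms.** Let $L_a=dQ_a/dQ_0$. Direct integration gives
$$\mathbb E_{Q_0}L_aL_{a'}=\prod_i\Big(1+\frac{a_ia_i'}{1+a_i+a_i'}\Big).$$
For $|a|\le a_0$, expand the products for $\pm a$ to first order. The remainders are at most $C|a|^4$, so
$$\chi^2\Big(\frac{Q_a+Q_{-a}}2\,\Big\|\,Q_0\Big)\le\frac14\sum_ia_i^2\Big(\frac1{1+2a_i}+\frac1{1-2a_i}-2\Big)+C|a|^4\le C|a|^4.\tag{8}$$

Let $\mu_a=\frac12(\delta_{u(a)}+\delta_{u(-a)})$, which lies in $\mathcal G_k$ because $k\ge2$. For entrywise nonnegative $a,a'$ we have $\|a+a'\|_p\ge\|a-a'\|_p$. Therefore
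$$W_{\ell_p}(\mu_a,\mu_{a'})\ge c\|a-a'\|_p.$$

For the Euclidean loss with $n\ge m$, take $a=\epsilon\omega/\sqrt d$, with $\omega$ as in Part Two and $\epsilon=c(m/n)^{1/4}$. By (8) and Fano's bound, the risk is at least $c(m/n)^{1/4}$. For $n<m$, this already follows from Part Two.

For the entrywise loss, take $a=\epsilon e_j$ for $j\le d$, with $\epsilon=c\min\{1,(\log m/n)^{1/4}\}$. By (8) and Fano's bound, the risk is at least $c\epsilon$.

The maximum of the lower bounds is at least a third of their sum. This proves Theorem 6.1. ∎
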